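\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\title{A threshold in the worst-case complexity of the gradient method with shortened exact line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient method whose stepsize is a fixed fraction $\gamma\in(0,1]$ of the exact line search stepsize, on smooth strongly convex functions with condition number $\kappa$. For $\kappa\ge3+2\sqrt2$, we prove that the one-step rate known for quadratics holds on the whole class. We then ask how much this rate can be improved over many iterations. For fixed $\gamma$ and $\kappa\to\infty$, two-dimensional examples show that its exponent can be improved by at most a factor of three. When $\gamma$ and $\kappa$ vary together, a threshold appears at $\gamma\kappa=2$. In unrestricted dimension, for $\kappa\ge12$ and relative accuracy $\varepsilon\le1/\kappa$, the worst-case number of iterations is of order $\gamma^{-1}\sqrt\kappa\log(1/\varepsilon)$ if $\gamma\kappa\le2$. It is of order $\gamma^{-1}\kappa\log(1/\varepsilon)$ if $\gamma\kappa\ge2+\delta$ for a fixed $\delta>0$. Thus a shorter step can be polynomially faster in the worst case, and quadratics can be polynomially easier than the worst function.

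\medskip\noindent
\textbf{Keywords} Gradient methods $\cdot$ Exact line search $\cdot$ Relaxed steepest descent $\cdot$ Worst-case complexity $\cdot$ Lower bounds
\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}~f(x),
\end{equation}
where $f$ belongs to the class $\F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$. Let $x_*$ be the minimizer, and write $f_*=f(x_*)$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The gradient method with shortened exact line search is
\begin{equation}\label{method}
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\gamma s_k,\qquad s_k=\arg\min_{s>0}f(x_k-sg_k),
\end{equation}
where $\gamma\in(0,1]$ is fixed and $x_{k+1}=x_k$ if $g_k=0$. For $\gamma=1$ this is the steepest descent method. Raydan and Svaiter \cite{RS} and Dai and Yuan \cite{DY} proposed rescaling the exact stepsize to avoid zigzagging. On quadratics, the resulting iteration is often chaotic and much faster than steepest descent \cite{CKRS,DA,PWZ}.

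For $\gamma=1$, de Klerk, Glineur and Taylor \cite{KGT} showed that the worst-case rate on $\F_{\mu,L}$ is $(\kappa-1)^2/(\kappa+1)^2$, and that a quadratic attains it at every iteration. Huang and Qi \cite{HQ} gave an analytic proof guided by the quadratic case. For quadratics and all $\gamma\in(0,1]$, they obtained
\begin{equation}\label{onestep}
f_{k+1}-f_*\le\bigl(1-\gamma(2-\gamma)K\bigr)(f_k-f_*),\qquad K=\frac{4\mu L}{(L+\mu)^2},
\end{equation}
with equality for a suitable $x_k$; see also MacDonald, Murray and Tappenden \cite{MMT}. For the scaled Polyak stepsize, Huang and Qi extended the analogous distance bound to $\F_{\mu,L}$, and He et al.\ \cite{HGJUZ} showed that its order in $\kappa$ is tight.

These works leave two questions open for the method \eqref{method} with $\gamma<1$. The first is whether \eqref{onestep} holds beyond quadratics. The second is whether the loss of a factor of order $\gamma$ is real. The equality case in \cite{HQ} concerns a single iteration, and on quadratics the loss does not persist. The recent lower bounds for gradient methods in \cite{JH,LY,MC} concern predetermined stepsizes, so they do not apply to \eqref{method}.

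In this paper we prove \eqref{onestep} on $\F_{\mu,L}$ for $\kappa\ge3+2\sqrt2$ and show that it can fail for $\kappa=2$. We then show that the loss is real: for fixed $\gamma$ and $\kappa\to\infty$, no analysis over several iterations can improve the exponent by more than a factor of three. Our main result treats $\gamma$ and $\kappa$ jointly. Let $\mathcal N(\varepsilon)$ be the worst-case number of iterations, over all dimensions, needed to reduce $f_k-f_*$ by the factor $\varepsilon$. For $\kappa\ge12$ and $\varepsilon\le1/\kappa$, we prove
\begin{equation}\label{main}
\mathcal N(\varepsilon)=
\begin{cases}
\Theta\bigl(\gamma^{-1}\sqrt\kappa\,\log(1/\varepsilon)\bigr),&\text{if }\gamma\kappa\le2,\\[2pt]
\Theta\bigl(\gamma^{-1}\kappa\,\log(1/\varepsilon)\bigr),&\text{if }\gamma\kappa\ge2+\delta,
\end{cases}
\end{equation}
where $\delta>0$ is arbitrary and only the constants in the second line depend on it. For example, the number of iterations per digit is of order $\kappa^2$ for $\gamma=3/\kappa$ and of order $\kappa^{3/2}$ for $\gamma=2/\kappa$. On quadratics, order $\kappa$ suffices in both cases.

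Our examples build on two familiar devices: Huber-type worst-case functions \cite{DT} and periodic orbits as counterexamples \cite{LRP}. We combine them with one-sided quadratic terms that stop the line search early. The upper bound below the threshold uses the difference between $f$ and its Moreau envelope as a potential. The envelope itself is a well-known potential in other settings \cite{DD}.

Section~\ref{sec2} records two facts about quadratics. Section~\ref{sec3} contains the upper bounds and the worst-case functions for $\F_{\mu,L}$. Section~\ref{sec4} discusses what remains open.

\section{Convergence on quadratics}\label{sec2}
The following elementary proposition serves as a baseline. Part (ii) is the known constant-stepsize orbit; see \cite{PWZ} and, for the Polyak stepsize, \cite{HGJUZ}.

\begin{proposition}\label{propq}
(i) If $f\in\F_{\mu,L}$ is quadratic, then the method \eqref{method} satisfies
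\[
f_N-f_*\le\max\{e^{-N/\kappa},\,\kappa e^{-\gamma N}\}\,(f_0-f_*).
\]
(ii) If $\gamma\ge2/(\kappa+1)$, there are a quadratic $f\in\F_{\mu,L}$ on $\R^2$ and $x_0\ne x_*$ such that, for all $N$,
\[
f_N-f_*=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{2N}(f_0-f_*).
\]
\end{proposition}
\begin{proof}
(i) Scale $f$ so that $L=1$, and let $A$ be its Hessian. From $\alpha_kg_k\tr Ag_k=\gamma\|g_k\|^2$, $A^2\preceq A$ and $\|g_k\|^2\ge2\mu(f_k-f_*)$, we get
\[
f_{k+1}-f_*\le(1-\mu\alpha_k)(f_k-f_*),\qquad \|g_{k+1}\|^2\le(1-2\gamma+\gamma\alpha_k)\|g_k\|^2.
\]
If $\sum_{k<N}\alpha_k\ge N$, the first inequality gives the factor $e^{-N/\kappa}$. Otherwise the second gives $\|g_N\|^2\le e^{-\gamma N}\|g_0\|^2$, and hence the factor $\kappa e^{-\gamma N}$.

(ii) Take $A=\mathrm{diag}\{\mu,L\}$ and choose $g_0$ with Rayleigh quotient $\gamma(L+\mu)/2\in[\mu,L]$. Then $\alpha_0=2/(L+\mu)$, so the magnitudes of both gradient components are multiplied by $(\kappa-1)/(\kappa+1)$. The Rayleigh quotient is unchanged, and the claim follows by induction.
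\end{proof}

\begin{remark}
By (i), quadratics need only $O((\kappa+\gamma^{-1})\log(\kappa/\varepsilon))$ iterations. Iterating \eqref{onestep} gives the product $\kappa\gamma^{-1}$ in place of the sum.
\end{remark}

\section{Worst-case complexity beyond quadratics}\label{sec3}
\begin{definition}
Let $W_N$ be the supremum of $(f_N-f_*)/(f_0-f_*)$ for the method \eqref{method}, over all dimensions, all $f\in\F_{\mu,L}$ and all $x_0\ne x_*$. Put
\[
R(\gamma,\kappa)=\lim_{N\to\infty}W_N^{1/N},\qquad \mathcal N(\varepsilon)=\min\{N:W_N\le\varepsilon\}.
\]
\end{definition}

Scaling $f$ does not change the iterates, so $\mu$ and $L$ enter only through $\kappa$. Since $W_{M+N}\le W_MW_N$, the limit exists and
\begin{equation}\label{fekete}
W_N\ge R(\gamma,\kappa)^N\quad\text{for every }N.
\end{equation}
A lower bound on $R$ therefore applies to every number of iterations.

We use the following standard facts. A convex function $\phi$ with $1$-Lipschitz gradient satisfies
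\begin{equation}\label{interp}
\phi(x)\ge\phi(y)+\nabla\phi(y)\tr(x-y)+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2;
\end{equation}
see \cite{THG17}. Adding the two orderings gives cocoercivity, $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le(\nabla\phi(x)-\nabla\phi(y))\tr(x-y)$. The exact stepsize lies in $[1/L,1/\mu]$. It is the unique zero of a strictly increasing function, so it depends continuously on $x_k\neq x_*$ and on any parameter that enters $\nabla f$ continuously. Finally, if $\Pi_\C$ is the projection onto a closed convex cone $\C$, then $\frac12\|\Pi_\C w\|^2$ is convex and has the $1$-Lipschitz gradient $\Pi_\C w$. We write $t_+=\max\{t,0\}$.

\subsection{The rate of one iteration}
We first bound $f$ along the search ray by a quadratic.

\begin{lemma}\label{lemray}
Let $f\in\F_{\mu,L}$ with $x_*=0$ and $f_*=0$. Let $x\ne0$, $g=\nabla f(x)$, and let $s$ be the exact stepsize at $x$. There are $w_1,w_2,w_3\ge0$ with sum $f(x)$ such that, for $0\le t\le1/\mu$,
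\begin{equation}\label{major}
f(x-tg)\le q(t):=w_1(1-\mu t)^2+w_2(1-Lt)^2+w_3(1-\mu t)(1-Lt).
\end{equation}
Moreover, if $\mu s\le1/2$, then
\begin{equation}\label{scond}
\mu(1-\mu s)w_1\le(Ls-1)(Lw_2+\mu w_3).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=L-\mu$ and $\phi=(f-\frac\mu2\|\cdot\|^2)/\ell$, which satisfies \eqref{interp}. Set
\[
v=\nabla\phi(x),\qquad u=x-v,\qquad \psi=\phi(x)-\tfrac12\|v\|^2,\qquad P=u\tr v,
\]
so that $g=\mu u+Lv$. Define $\bar u,\bar v,\bar\psi$ in the same way at $\bar x=x-tg$. Applying \eqref{interp} to pairs of the points $x,\bar x,0$ gives $0\le\psi\le P$ and
\begin{equation}\label{three}
\bar\psi\ge\psi+v\tr(\bar u-u),\qquad \psi\ge\bar\psi+\bar v\tr(u-\bar u),\qquad 0\ge\bar\psi-\bar v\tr\bar u.
\end{equation}
Hence the numbers
\[
w_1=\tfrac\mu2\|u\|^2+L\psi,\qquad w_2=\tfrac L2\|v\|^2,\qquad w_3=\mu(P-\psi)
\]
are nonnegative, and their sum is $f(x)$.

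Put $a=1-\mu t$ and $b=Lt-1$. Then $La+\mu b=\ell$, $a+b=\ell t$ and $\bar x=au-bv$. We can therefore write $\bar u=au-e$ and $\bar v=e-bv$ for some vector $e$. The last two inequalities in \eqref{three}, with weights $a$ and $1-a$, yield
\begin{equation}\label{comb}
a\psi\ge\bar\psi+\bar v\tr e.
\end{equation}
Thus $\phi(\bar x)=\bar\psi+\frac12\|\bar v\|^2\le a\psi+\frac12\|\bar v-e\|^2=a\psi+\frac12b^2\|v\|^2$, and
\[
f(\bar x)\le\tfrac\mu2a^2\|u\|^2+\tfrac L2b^2\|v\|^2+\ell a\psi-\mu abP=w_1a^2+w_2b^2-w_3ab.
\]
This is \eqref{major}.

Now let $t=s$ and $a\ge1/2$. The first inequality in \eqref{three} reads $\bar\psi\ge\psi-(1-a)P-v\tr e$. Combine it once with \eqref{comb} and once with the third inequality in \eqref{three}. Dropping the term $\|e\|^2$ each time, we obtain
\[
Lv\tr e\ge-w_3,\qquad au\tr e+(1+b)v\tr e\ge\psi-P+a(1+b)P.
\]
Add these with weights $2a-1$ and $\mu$, and divide by $a$, to get $g\tr e\ge\mu(1+b)P-2w_3$. Since $\nabla f(\bar x)=\mu au-Lbv+\ell e$ and $\ell(1+b)=L(a+b)$, we have
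\begin{align*}
0=g\tr\nabla f(\bar x)&=\mu^2a\|u\|^2-L^2b\|v\|^2+\mu L(a-b)P+\ell g\tr e\\
&\ge a(\mu^2\|u\|^2+2\mu LP)-2Lbw_2-2\ell w_3\\
&=2(\mu aw_1-Lbw_2-\mu bw_3),
\end{align*}
which is \eqref{scond}.
\end{proof}

\begin{theorem}\label{thone}
Suppose that $\kappa\ge3+2\sqrt2$ and $\gamma\in(0,1]$. Then \eqref{onestep} holds for every $f\in\F_{\mu,L}$, and $W_1=1-\gamma(2-\gamma)K$.
\end{theorem}
\begin{proof}
The assumption on $\kappa$ means $K\le1/2$. Translate so that $x_*=0$ and $f_*=0$, and apply Lemma~\ref{lemray} at $x=x_k$. We claim that
\[
S:=-sq'(0)-2Kq(0)=2(\mu s-K)w_1+2(Ls-K)w_2+((L+\mu)s-2K)w_3\ge0.
\]
This is clear if $\mu s\ge K$. Otherwise $\mu s<1/2$, and eliminating $w_1$ by \eqref{scond} gives
\[
\mu(1-\mu s)S\ge2\ell\mu L\Bigl(s-\frac2{L+\mu}\Bigr)^2w_2+\ell\mu s(1+\mu s-2K)w_3\ge0.
\]

Let $t_q>0$ minimize the strictly convex quadratic $q$. By \eqref{major}, $q(2/(L+\mu))\le(1-K)q(0)$. Hence $-t_qq'(0)=2(q(0)-q(t_q))\ge2Kq(0)$. It follows that $\sigma=\min\{s,t_q\}$ satisfies $-\sigma q'(0)\ge2Kq(0)$. As $f(x-tg)$ decreases on $[0,s]$,
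\[
f_{k+1}\le q(\gamma\sigma)=q(0)+\gamma\sigma q'(0)\Bigl(1-\frac{\gamma\sigma}{2t_q}\Bigr)\le\bigl(1-\gamma(2-\gamma)K\bigr)f_k.
\]
As in \cite{HQ}, equality holds for the Hessian $\mathrm{diag}\{\mu,L\}$ and $g_k=(1,1)\tr$.
\end{proof}

\begin{remark}
Taking $t=2/(L+\mu)$ in \eqref{major} recovers the fixed-stepsize rate of \cite{THG18}.
\end{remark}

\begin{remark}
Some restriction on $\kappa$ is necessary. For $f(x)=x^2-\frac12(x-1)_+^2\in\F_{1,2}$ and $x_0=2$, we have $f_1/f_0=1-\frac{12}7\gamma+O(\gamma^2)$. The factor in \eqref{onestep} is $1-\frac{16}9\gamma+O(\gamma^2)$, which is smaller for small $\gamma$.
\end{remark}

\subsection{A fixed shortening factor}
The next theorem shows that, for fixed $\gamma$, little is lost by iterating \eqref{onestep}. In the example, a run of short steps damps the fast variable, and a single longer step restores it.

\begin{theorem}\label{thfixed}
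For every fixed $\gamma\in(0,1]$,
\[
4\gamma(2-\gamma)\le\liminf_{\kappa\to\infty}\kappa\bigl(1-R(\gamma,\kappa)\bigr)\le\limsup_{\kappa\to\infty}\kappa\bigl(1-R(\gamma,\kappa)\bigr)\le12\gamma(2-\gamma).
\]
Functions on $\R^2$ suffice for the last inequality.
\end{theorem}
\begin{proof}
Theorem~\ref{thone} gives the first inequality. If $\gamma>1/5$, then $12\gamma(2-\gamma)>4$, and Proposition~\ref{propq}(ii) gives the last one. So let $\gamma\le1/5$.

The map $u\mapsto(1-\gamma)u-\gamma/u$ is an increasing bijection from $(0,\infty)$ to $\R$, and the backward orbit of $1/2$ increases to infinity. Hence there are $m\ge1$ and numbers
\[
u_{-1}\ge2>u_0>\dots>u_m=\tfrac12,\qquad u_{j+1}=(1-\gamma)u_j-\gamma/u_j.
\]
From $1+u_{j+1}^2\ge(1-\gamma)^2(1+u_j^2)$ for $-1\le j<m$, we get
\begin{equation}\label{mlow}
(m+1)\log\frac1{1-\gamma}\ge\log2.
\end{equation}

Choose $\eta>0$ with $u_0<2-\eta$ and $(2-\eta)u_{m-1}>1$. For $a\in I=[2-\eta,2+\eta]$ and $\mu\le1$, let
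\[
f(z,y)=\tfrac\mu2(z^2+y^2)+\tfrac12\|\Pi_\C(\mu^{3/4}z,y)\|^2,\qquad \C=\{(w_0,w_1):|w_1|\le a\mu^{1/4}w_0\}.
\]
This function lies in $\F_{\mu,1+\mu}$, is even in $y$, and is positively homogeneous of degree two. On $|y|\le a\mu z$ it is the quadratic with Hessian $\mathrm{diag}\{\mu+\mu^{3/2},1+\mu\}$.

We now let $\mu\to0$. With $\beta=a\mu^{1/4}$, a point $w\notin\C$ with $w_0>0$ has projection $\frac{w_0+\beta|w_1|}{1+\beta^2}(1,\beta\,\mathrm{sign}\,w_1)$. Let $[Y]_a$ denote the projection of $Y$ onto $[-a,a]$. For $z=1+O(\mu)$ and bounded $Y$, it follows that
\[
\nabla f(z,\mu Y)=\mu(1,[Y]_a)+O(\mu^{3/2}).
\]
So, along the search ray from $(1,\mu u)$ with $0<u<a$, the derivative of $\mu^{-2}f$ converges to $-1-u[(1-t)u]_a$, locally uniformly in $(t,u,a)$. The exact stepsize therefore tends to $1+u^{-2}$ if $ua>1$, and to infinity if $ua<1$.

Start at $x_0=(1,\mu u_0)$. By induction, uniformly in $a\in I$, the point $x_j$ is a positive multiple of $(1,\mu(u_j+o(1)))$ for $j\le m$, and
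\[
\alpha_j\to\gamma(1+u_j^{-2})=1-u_{j+1}/u_j\qquad(j<m).
\]
Let $\alpha^*$ be the stepsize that would take $x_m$ to a positive multiple of $(1,-\mu u_0)$. It is continuous in $a$ and tends to $1+2u_0\in(2,5)$. The actual stepsize $\alpha_m$ tends to $5\gamma\le1$ for $a=2+\eta$, and to infinity for $a=2-\eta$. Hence, for each small $\mu$, some $a\in I$ gives $\alpha_m=\alpha^*$.

For this $a$ we have $x_{m+1}=(1-\mu T+o(\mu))(1,-\mu u_0)$, where
\[
T=\sum_{j<m}\Bigl(1-\frac{u_{j+1}}{u_j}\Bigr)+1+2u_0\le\log\frac{u_0}{u_m}+5\le5+\log4.
\]
By symmetry and homogeneity, the pattern repeats forever. Thus $R\ge(1-\mu T+o(\mu))^{2/(m+1)}$ for $\kappa=1+1/\mu$. By \eqref{mlow} and $\gamma\le1/5$,
\[
\limsup_{\kappa\to\infty}\kappa(1-R)\le\frac{2(5+\log4)}{\log2}\log\frac1{1-\gamma}\le21\gamma\le12\gamma(2-\gamma).\qedhere
\]
\end{proof}

\subsection{Shortening factors below the threshold}
The preceding example needs a stepsize larger than $2/L$. When $\gamma\kappa\le2$ no such step occurs, and \eqref{onestep} can be improved by a factor of order $\sqrt\kappa$ in the exponent. We also allow $\gamma\kappa$ to exceed $2$ slightly.

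\begin{theorem}\label{thupper}
Suppose that $\delta\ge0$, $\gamma\kappa\le2+\delta$ and $\omega:=\kappa^{-1/2}+\delta^2\le10^{-4}$. Then
\[
W_N\le\sqrt\kappa\,\Bigl(1-\frac{\gamma}{96(\sqrt\kappa+\delta^2\kappa)}\Bigr)^N.
\]
\end{theorem}
\begin{proof}
Scale so that $L=1$, and put $\tau=4\kappa\omega$. Then $\mu\tau=4\omega$, $\tau\omega\ge4$, $\mu\le\omega^2$ and $\delta\le\sqrt\omega$. Define
\[
E(x)=f(x)-f^\tau(x),\qquad f^\tau(x)=\min_w\Bigl\{f(w)+\frac1{2\tau}\|w-x\|^2\Bigr\}.
\]
We have
\begin{equation}\label{Ebounds}
\frac{\mu\tau}{1+\mu\tau}(f(x)-f_*)\le E(x)\le\min\Bigl\{f(x)-f_*,\ \frac\tau2\|\nabla f(x)\|^2\Bigr\}.
\end{equation}
The lower bound follows from strong convexity on taking $w=x+\frac{\mu\tau}{1+\mu\tau}(x_*-x)$. The upper bounds follow on replacing $f(w)$ by $f_*$ or by the linearization of $f$ at $x$. Since $1+1/(\mu\tau)\le\sqrt\kappa$, it suffices by \eqref{Ebounds} to prove
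\begin{equation}\label{goal}
\Delta:=E(x_k)-E(x_{k+1})\ge\frac\gamma{48}\|g_k\|^2.
\end{equation}

Drop the index $k$. Replacing $f$ by $c^{-2}f(c\,\cdot)$ for a suitable $c>0$, we may assume $\|g\|=1$. Let $w$ attain the minimum defining $f^\tau(x)$, and set
\[
p=\nabla f(w)=(x-w)/\tau,\qquad u=g-p,\qquad v=g_{k+1}-p,\qquad d=u-v.
\]
The Moreau envelope $f^\tau$ is convex with gradient $p$ at $x$. Together with \eqref{interp}, this gives $\Delta\ge\alpha v\tr g+\frac12\|d\|^2$. Strong convexity gives $v\tr(x_{k+1}-w)\ge\mu\|x_{k+1}-w\|^2$, where
\[
x_{k+1}-w=\tau p-\alpha g=(\tau-\alpha)g-\tau u.
\]
Put $\beta=\alpha\tau/(\tau-\alpha)$. As $\alpha\le\gamma\kappa\le3$, we have $\alpha\le\beta\le\alpha+3\omega$. Combining the two inequalities above yields
\begin{equation}\label{key}
\Delta\ge Q+4\beta\omega\Bigl\|p-\frac\alpha\tau g\Bigr\|^2,\qquad Q=\beta u\tr v+\tfrac12\|d\|^2.
\end{equation}
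If $\|u\|\le1/4$, then $\|p\|\ge3/4$, and the term added to $Q$ in \eqref{key} is at least $\beta\omega$. We distinguish two cases.

\textbf{Case 1}: $\alpha\le1$. Then $\beta\le4/3$ and
\[
Q=\beta\bigl(1-\tfrac\beta2\bigr)\|u\|^2+\tfrac12\|d-\beta u\|^2\ge\tfrac13\gamma s\|u\|^2.
\]
If $\|u\|>1/4$, then \eqref{goal} follows from $s\ge1$. If $\|u\|\le1/4$ and $s\ge\tau/4$, then $\Delta\ge\gamma s\omega\ge\gamma$.

Suppose finally that $\|u\|\le1/4$ and $s<\tau/4$. The gradient $\bar g=\nabla f(x-sg)$ is orthogonal to $g$, so cocoercivity gives $\|\bar g\|^2\le s$. Monotonicity of $\nabla f$ between $x-sg$ and $w$ gives $(\bar g-p)\tr(\tau p-sg)\ge0$. Hence
\[
\sqrt s\,\|u\|\ge-\bar g\tr u=\bar g\tr p\ge\|p\|\bigl(\|p\|-s/\tau\bigr)\ge\tfrac38,
\]
and $\Delta\ge3\gamma/64$.

\textbf{Case 2}: $\alpha>1$. Strong convexity along the search ray gives $g_{k+1}\tr g\ge\mu(s-\alpha)$, and cocoercivity gives $d\tr g\ge\|d\|^2/3$. Adding these, we get $\mu s\le1+3\mu-\|d\|^2/3$. Since $\alpha=\gamma\kappa\cdot\mu s\le2\mu s+\delta$, it follows that
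\[
\beta\le2+\delta+6\mu+3\omega-\tfrac23\|d\|^2\le2+2\sqrt\omega-\tfrac23\|d\|^2.
\]
Using also $(\|d\|^2-3\sqrt\omega)^2\ge0$, we obtain
\[
Q=\frac\beta4\|u+v\|^2+\frac{2-\beta}4\|d\|^2\ge\frac14\|u+v\|^2+\frac1{12}\|d\|^4-\frac34\omega.
\]
If $\|u\|\le1/4$, then \eqref{key} gives $\Delta\ge\omega/4$. Otherwise one of $\|u+v\|$ and $\|d\|$ exceeds $1/4$, so $\Delta\ge\frac1{3072}-\frac34\omega\ge\omega/4$. Since $\gamma\le3\mu\le\omega/4$, this proves \eqref{goal}.
\end{proof}

The order $\gamma/\sqrt\kappa$ is attained by a separable function. Its coordinates enter regions of large curvature one after another, and the next one to enter always limits the line search.

\begin{theorem}\label{thlowsmall}
If $\kappa\ge4$ and $\gamma\kappa\le1$, then $R(\gamma,\kappa)\ge(1-2\gamma/\sqrt\kappa)^4$.
\end{theorem}
\begin{proof}
Let $L=1$, $\theta=1-\sqrt\mu$ and $\chi=1-2\gamma\sqrt\mu$. Given $N$, let $n$ be the least integer with $\theta^n\le\chi^N/2$; then $\theta^n\ge\chi^N/4$. Take
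\[
f(x)=\sum_{i=1}^n\phi_i(x^{(i)}),\qquad \phi_i(t)=\frac\mu2t^2+\frac{1-\mu}2(\theta^{2i}-t)_+^2,\qquad x_0^{(i)}=\theta^i.
\]
Since $\alpha_k\le\gamma\kappa\le1$, all gradient components stay nonnegative and all coordinates are nonincreasing. Put $\pi_k=\prod_{j<k}(1-\mu\alpha_j)$. By induction, if $\theta^i<\pi_k$, then $x_k^{(i)}=\pi_k\theta^i$ and $g_k^{(i)}=\mu\pi_k\theta^i$. If $\theta^i\ge\pi_k$, then $x_k^{(i)}\le\theta^{2i}$.

Suppose that $\theta^n<\pi_k$, and choose $j$ with $\theta^j<\pi_k\le\theta^{j-1}$. Then
\[
x_k^{(j)}-\theta^{2j}\le(1-\theta)\pi_k\theta^j=\sqrt\kappa\,g_k^{(j)}.
\]
Let $t=2\sqrt\kappa$. The $i$th component of $\nabla f(x_k-tg_k)$ equals $(1-t)g_k^{(i)}\le0$ for $i<j$. It is at most $(1-(1-\mu)\sqrt\kappa)g_k^{(j)}$ for $i=j$, and at most $g_k^{(i)}$ for $i>j$. Therefore
\[
g_k\tr\nabla f(x_k-tg_k)\le\bigl(g_k^{(j)}\bigr)^2\Bigl(\frac1{1-\theta^2}-(1-\mu)\sqrt\kappa\Bigr)\le\bigl(g_k^{(j)}\bigr)^2\sqrt\kappa\Bigl(\frac23-\frac34\Bigr)<0.
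\]
So $s_k<2\sqrt\kappa$ and $\pi_{k+1}\ge\chi\pi_k$. By induction, $\pi_N\ge\chi^N\ge2\theta^n$. By separability,
\[
f_N-f_*\ge\phi_n(\pi_N\theta^n)-\phi_n(\theta^{2n})\ge\frac{3\mu}2\theta^{4n}\ge\frac{3\mu}{512}\chi^{4N}.
\]
On the other hand, $f_0-f_*\le\mu/(2(1-\theta^2))$ for every $n$. Taking $N$th roots and letting $N\to\infty$ proves the claim.
\end{proof}

\subsection{Shortening factors above the threshold}
We now show that the order $\gamma/\kappa$ returns as soon as $\gamma\kappa$ exceeds $2$ by a fixed amount. Here a long step can enlarge the fast variables only slightly. We use two of them, and their ratio decides whether the line search stops early.

\begin{theorem}\label{thlowlarge}
There are absolute constants $c_1,C_1>0$ with the following property. If $0<\delta\le1$ and $(2+\delta)/\kappa\le\gamma\le c_1\delta^{14}$, then
\[
R(\gamma,\kappa)\ge\exp\Bigl(-\frac{C_1\gamma}{\delta^7\kappa}\Bigr).
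\]
A single function on $\R^3$ and a single starting point suffice for this bound.
\end{theorem}
\begin{proof}
Let $\eta=c_0\delta$, where $c_0$ is a sufficiently small absolute constant, and let $c_1=c_0^{14}$. Thus $\gamma\le\eta^{14}$. The constants in $O(\cdot)$ are absolute and independent of $c_0$. Put
\[
L=1+7\eta,\qquad \mu=L/\kappa,\qquad \lambda=1+\eta,\qquad \nu=\lambda\mu,\qquad r=\sqrt\eta\,\mu,\qquad \theta=\lambda-\eta^2.
\]
Note that $\nu\le\gamma$. Write $x=(z,y)\in\R\times\R^2$. The iterates will stay in the open cone
\[
\mathcal T=\{z(1,rv):z>0,\ \|v\|<4\}.
\]
We build $f=F+H+H_++H_-$ from four nonnegative convex functions, each positively homogeneous of degree two. The last three vanish on $\mathcal T$, so they affect only the line search.

\textbf{Step 1}: \emph{a function that permits long steps.} Let
\begin{gather*}
Mx=\bigl(\sqrt{\eta\mu}\,z,\ y^{(1)},\ y^{(2)},\ \sqrt\eta\,y^{(1)},\ -\sqrt\eta\,y^{(2)}\bigr),\\
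\C=\{(w_0,\bar w)\in\R\times\R^4:\|\bar w\|\le8\sqrt\mu\,w_0,\ \bar w^{(3)}\ge0,\ \bar w^{(4)}\ge0\},\\
F(x)=\tfrac\mu2z^2+\tfrac\nu2\|y\|^2+\tfrac12\|\Pi_\C Mx\|^2.
\end{gather*}
Since $\|M\|^2=\lambda$, we have $F\in\F_{\mu,1+2\eta}$. For $x\in\mathcal T$, replacing the last two entries of $Mx$ by their positive parts gives a point of $\C$, which must then be $\Pi_\C Mx$. So, on $\mathcal T$,
\[
F(x)=\tfrac\nu2\|x\|^2+\phi(y),\qquad \phi(y)=\tfrac12\|y\|^2+\tfrac\eta2(y^{(1)})_+^2+\tfrac\eta2(-y^{(2)})_+^2.
\]
The Hessian of $\phi$ is $\mathrm{diag}\{\lambda,1\}$ in the positive quadrant and $\mathrm{diag}\{1,\lambda\}$ in the negative quadrant. The search ray from $x=(1,rv)\in\mathcal T$ is
\begin{equation}\label{ray}
x(t)=x-tg=(1-\nu t)x-t\,(0,r\nabla\phi(v)).
\end{equation}
A step of size $\alpha$ from $z(1,rv)$ therefore acts as
\begin{equation}\label{dyn}
z\mapsto\frac z{1+\nu h},\qquad v\mapsto v-h\nabla\phi(v),\qquad h=\frac\alpha{1-\nu\alpha}.
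\end{equation}
For the method \eqref{method} we have $\nu\alpha\le\lambda\gamma$, and hence $\alpha\le h\le2\alpha$.

We next estimate $F$ along the ray. Write $|w|_*=|w_0|+8\sqrt\mu\|\bar w\|$. For $p\in\C$ we have $|p\tr w|\le\|p\|\,|w|_*$, and taking $p=\Pi_\C w$ gives $\|\Pi_\C w\|\le|w|_*$. For $0\le t\le1/\nu$, the first coordinate of $x(t)$ lies in $[0,1]$ and the other two are $O(\sqrt\eta)$. The first coordinate of $g$ is $\nu$ and the other two are $O(r)$. Thus
\[
|(\Pi_\C Mx(t))\tr Mg|\le|Mx(t)|_*\,|Mg|_*=O(\sqrt{\eta\mu})\,O(\mu\sqrt{\eta\mu})=O(\eta\mu^2).
\]
Adding the two quadratic terms of $F$, we get $\frac d{dt}F(x(t))=-\nu^2(1-\nu t+O(\eta))$.

Put $\bar t=(2+\delta/2)/\gamma$. The assumption $\gamma\kappa\ge2+\delta$ gives $\nu\bar t\le1-\delta/6+O(\eta)$. So, for small $c_0$, we have $\nu\bar t<1$ and
\begin{equation}\label{Fder}
\frac d{dt}F(x(t))<0\quad(0\le t\le\bar t),\qquad \frac d{dt}F(x(t))\ge-2\nu^2\quad(t\ge0).
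\end{equation}
The second bound follows from its value at $t=0$ and convexity.

\textbf{Step 2}: \emph{a term that forces short steps.} Let
\[
H(x)=\tfrac\eta2\bigl(\theta y^{(2)}-y^{(1)}-8rz\bigr)_+^2,\qquad \zeta(v)=\partial_1\phi(v)-\theta\,\partial_2\phi(v).
\]
The function $H$ vanishes on $\mathcal T$ and has a $3\eta$-Lipschitz gradient. On the ray \eqref{ray},
\[
H(x(t))=\tfrac12\eta r^2\bigl(t\zeta(v)-(1-\nu t)\sigma\bigr)_+^2,\qquad \sigma=8+v^{(1)}-\theta v^{(2)}\in(0,16).
\]
If $\zeta(v)\le0$, this vanishes on $[0,\bar t]$. If $\zeta=\zeta(v)>0$, its derivative is at least $\eta r^2\zeta(t\zeta-16)$. In the latter case, by \eqref{Fder}, the exact stepsize for $F+H$ is at most $16/\zeta+2\lambda^2/(\eta\zeta)^2$. Hence the method applied to $F+H$ satisfies
\begin{equation}\label{switch}
h>2\quad\text{if }\zeta(v)\le0,\qquad h\le\frac{8\gamma}{\eta^2\zeta(v)^2}\quad\text{if }0<\zeta(v)\le1.
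\end{equation}

\textbf{Step 3}: \emph{a long run of short steps.} Run the method on $F+H$ from $(1,rv_0)$, with $v_0$ in the convex set
\[
D=\{v\in[1-\eta,1]^2:\eta^2/2\le\zeta(v)\le\eta^2\}.
\]
Write $v_j,h_j$ for the quantities in \eqref{dyn}, and put $\zeta_j=\zeta(v_j)$. We claim that, as long as $h_0,\dots,h_j\le\eta^3$,
\begin{equation}\label{short}
\zeta_j>0,\qquad \tfrac12\eta h_j\le\zeta_j-\zeta_{j+1}\le2\eta h_j,\qquad \sum_{i\le j}h_i\le3\eta,\qquad v_{j+1}\in[1-5\eta,1]^2.
\end{equation}
We argue by induction. The first assertion follows from \eqref{switch}. The second follows from $\zeta_j-\zeta_{j+1}=h_j(\zeta_j+\lambda\eta v_j^{(1)})$ and $\zeta_j\le\eta^2$. Summing the earlier decrements gives $\sum_{i<j}h_i\le2\zeta_0/\eta\le2\eta$. This implies the third assertion, and then the fourth.

Since $h_j\ge\gamma/L$, there is a least index $m=m(v_0)$ with $h_m\ge\eta^3$. We choose $v_0$ so that equality holds. By \eqref{switch}, the step from $v=(1,1)\in D$ has $h\le8\eta^8$, so its successor also lies in $D$. The values of $m$ at these two points differ by one. On the other hand, by continuity, $m$ is locally constant wherever $h_m>\eta^3$. So some $v_0$ on the segment joining the two points has $h_m=\eta^3$. Fix this $v_0$; then \eqref{short} holds for all $j\le m$.

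If $\zeta_m\ge\eta^4/2$, then \eqref{switch} would give $h_m\le32\eta^4<\eta^3$. So $0<\zeta_m<\eta^4/2$, and \eqref{short} yields
\begin{equation}\label{exit}
-2\eta^4\le\zeta_{m+1}<0.
\end{equation}
While $\zeta_j\ge\eta^2/4$, each step lowers $\zeta_j$ by at most $256\gamma/\eta^5$, by \eqref{switch} and \eqref{short}. Since $\zeta_0\ge\eta^2/2$, we conclude that
\begin{equation}\label{count}
m\ge\frac{\eta^7}{1024\,\gamma}.
\end{equation}

\textbf{Step 4}: \emph{two long steps that close the orbit.} Put $p_i=v_0^{(i)}/v_{m+1}^{(i)}$ for $i=1,2$. By \eqref{short}, $p_i=1+O(\eta)$ and
\[
\frac{p_1}{p_2}=\prod_{j\le m}\Bigl(1+\frac{\eta h_j}{1-\lambda h_j}\Bigr)=1+O(\eta^2).
\]
Hence $\Delta=(p_1-p_2)/\eta=O(\eta)$. The equation $(a-1)(\lambda(a+\Delta)-1)=p_2$ therefore has a root $a=2+O(\eta)$. With $b=a+\Delta$, we have
\[
(a-1)(\lambda b-1)=p_2,\qquad (\lambda a-1)(b-1)=p_2+\eta(b-a)=p_1.
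\]
Now prescribe $h_{m+1}=a$ and $h_{m+2}=b$ in \eqref{dyn}. Then $v_{m+2}=-(1,1)+O(\eta)$ lies in the negative quadrant, and the last display says that $v_{m+3}=v_0$.

We also need the sign of $\zeta_{m+2}$. Because the orbit closes, $\sum_{j\le m+2}h_j\nabla\phi(v_j)=0$, and so $\sum_{j\le m+2}h_j\zeta_j=0$. By \eqref{short} and \eqref{exit},
\[
\sum_{j\le m}h_j\zeta_j\ge\frac1{2\eta}\sum_{j\le m}\zeta_j(\zeta_j-\zeta_{j+1})\ge\frac{\zeta_0^2-\zeta_{m+1}^2}{4\eta}\ge\frac{\eta^3}{16}-\eta^7,
\]
whereas $a\zeta_{m+1}\ge-6\eta^4$. Therefore $\zeta_{m+2}<0$. It follows that $H$ vanishes, for $0\le t\le\bar t$, on the rays from both $v_{m+1}$ and $v_{m+2}$.

\textbf{Step 5}: \emph{making the line search choose these two steps.} Let
\[
H_\pm(x)=\frac{\eta}{2(1+\beta_\pm^2)}\bigl(\pm y^{(1)}-\beta_\pm z\bigr)_+^2,\qquad \beta_\pm\ge\beta_0:=\frac{\eta^2r}\gamma.
\]
Note that $4r\le\beta_0\le1$. Each $H_\pm$ vanishes on $\mathcal T$ and has an $\eta$-Lipschitz gradient. So $f=F+H+H_++H_-$ lies in $\F_{\mu,L}$, with $x_*=0$ and $f_*=0$.

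For $j\le m$, the minimizer of $F+H$ on the ray from $(1,rv_j)$ has $t\le\eta^3/\gamma$. At that point $z\ge1/2$ and $|y^{(1)}|\le3r\eta^3/\gamma\le\beta_0z$, so $H_\pm=0$. Adding $H_\pm$ therefore leaves the steps $0,\dots,m$ unchanged.

On the ray from $(1,rv_{m+1})$, we need the exact stepsize to be $t_*=a/(\gamma(1+\nu a))$, which lies in $[1/\gamma,\bar t]$. By \eqref{ray}, $H_+$ vanishes on this ray for $t\le\bar t$, and the expression inside $H_-$ is
\[
tr\,|\partial_1\phi(v_{m+1})|-(1-\nu t)\bigl(r|v_{m+1}^{(1)}|+\beta_-\bigr).
\]
For large $\beta_-$ this is negative at $t_*$, so the derivative of $f$ along the ray is negative at $t_*$, by \eqref{Fder}. For $\beta_-=\beta_0$, the expression is at least $r/(2\gamma)$ at $t_*$ and has slope at least $3r/4$. The derivative of $f$ at $t_*$ is then at least
\[
-2\nu^2+\frac{3\eta^2\mu^2}{16\gamma}>0.
\]
So the derivative vanishes for some $\beta_-$, whatever the value of $\beta_+$. The same argument applies at $v_{m+2}$, with $b$ in place of $a$ and the roles of $H_+$ and $H_-$ exchanged. It determines $\beta_+$ independently of $\beta_-$.

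With these choices, the method \eqref{method} applied to $f$ from $x_0=(1,rv_0)$ gives $x_{m+3}=\chi x_0$, where
\[
\chi=\prod_{j\le m+2}(1+\nu h_j)^{-1}\ge e^{-5\nu}.
\]
By homogeneity, $f_{l(m+3)}=\chi^{2l}f_0$ for all $l$. Hence $R\ge e^{-10\nu/m}$, and the theorem follows from \eqref{count} and $\nu\le2/\kappa$.
\end{proof}

Collecting the bounds gives the following estimate, which is uniform in $\gamma$ and $\kappa$ and implies \eqref{main}.

\begin{corollary}\label{cormain}
There are absolute constants $c,C>0$ such that, for all $\kappa\ge12$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$,
\[
c\,\frac{\sqrt\kappa+\delta^7\kappa}\gamma\log\frac1\varepsilon\le\mathcal N(\varepsilon)\le C\,\frac{\sqrt\kappa+\delta^2\kappa}\gamma\log\frac\kappa\varepsilon,
\qquad \delta=\min\{1,(\gamma\kappa-2)_+\}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thupper} if $\kappa^{-1/2}+\delta^2\le10^{-4}$, and from Theorem~\ref{thone} otherwise. For the lower bound, \eqref{fekete} gives $\mathcal N(\varepsilon)\ge\log(1/\varepsilon)/\log(1/R)$.

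Suppose that $\gamma\kappa\le3$. Theorem~\ref{thlowsmall}, applied to the subclass $\F_{\mu,L/3}$, gives $\log(1/R)=O(\gamma/\sqrt\kappa)$. If $\gamma\le c_1\delta^{14}$, Theorem~\ref{thlowlarge} also gives $\log(1/R)=O(\gamma/(\delta^7\kappa))$. If not, then $c_1\delta^{14}<3/\kappa$, so $\delta^7\kappa=O(\sqrt\kappa)$ and the first bound suffices.

Suppose that $\gamma\kappa>3$, so that $\delta=1$. Then $\log(1/R)=O(\gamma/\kappa)$, by Theorem~\ref{thlowlarge} if $\gamma\le c_1$ and by Proposition~\ref{propq}(ii) if $\gamma>c_1$.
\end{proof}

\section{Concluding remarks}\label{sec4}
For $\kappa\ge3+2\sqrt2$, quadratics are the worst case for one iteration of the method \eqref{method}. Over many iterations they can be far from it, as Proposition~\ref{propq} and Corollary~\ref{cormain} show. For large $\kappa$, the exponent obtained by iterating \eqref{onestep} has the correct order when $\gamma\kappa\ge2+\delta$ with $\delta>0$ fixed. When $\gamma\kappa\le2$, it can be improved by a factor of order $\sqrt\kappa$ and no more. This does not make very short steps preferable to $\gamma=1$, since $\gamma^{-1}\sqrt\kappa\ge\kappa^{3/2}/2$ in that range.

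Several questions remain. The two bounds in Corollary~\ref{cormain} do not match when $\gamma\kappa-2$ is positive and tends to zero more slowly than $\kappa^{-1/4}$. We have not optimized the constants, and those in Theorems~\ref{thupper} and~\ref{thlowlarge} are meaningful only for very large $\kappa$. The example in Theorem~\ref{thlowsmall} uses a dimension that grows with $\kappa$ and the accuracy, and we do not know the complexity below the threshold in a fixed dimension. Finally, our lower bounds use particular starting points. It would be interesting to know whether the same orders occur on an open set of them.

\end{document}
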